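# On the Interference Channel with Three or More Users: One Unknown Codebook at One Receiver Can Cost an Unbounded Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the symmetric two-user Gaussian interference channel, withholding the interfering codebook from one receiver costs at most a constant number of bits. This paper shows that no such guarantee extends to general Gaussian interference channels with three or more users. For each $K\ge3$ we give explicit exponents $n_{ij}$ and study the real single-antenna channels with gains $g_{ij}\mathsf{SNR}^{n_{ij}/2}$, $g_{ij}\in[1,2]$. Their sum capacity with full codebook knowledge is found to within a constant. We then withhold one codebook from one receiver, leaving all other codes arbitrary and allowing time sharing. The loss stays bounded as $\mathsf{SNR}\to\infty$ if and only if certain cross ratios of the $g_{ij}$ are all algebraic. For almost every $(g_{ij})$ the loss has exact order $(\log\mathsf{SNR})^{1-1/((K-1)(K-2))}$, which is $\sqrt{\log\mathsf{SNR}}$ for three users. The same holds if the unknown codeword need only look memoryless over blocks of a fixed length. In particular, no fixed truncation of Ahlswede's multi-letter formula is within a constant gap of capacity for all three-user Gaussian channels.

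## I. Introduction

Network capacity theorems usually give every decoder every codebook. Sanderovich, Shamai, Steinberg and Kramer [2] introduced a model for a node that lacks one: the codebook is random, and without its index the codeword looks memoryless. Simeone, Erkip and Shamai [3] added time sharing to the model. Dytso, Tuninetti and Devroye [1] asked how much such an *oblivious* receiver reduces the capacity of an interference channel (IC). For the symmetric two-user Gaussian IC they proved that the loss is at most 3.34 bits per user.

Later work pointed the same way. For two users, treating interference as noise (TIN) with suitable non-Gaussian inputs needs no interfering codebook, and it comes within a constant or doubly logarithmic gap of capacity outside small sets of gains [4], [5]. Oblivious relaying costs a bounded amount in Gaussian cloud radio access networks [6]. For $K$ users, single-letter TIN attains the degrees of freedom of almost every channel matrix [7]. These results leave open whether the loss remains bounded with more than two users, an extension raised in the conclusion of [4]. Multi-letter schemes can beat single-letter ones on a fixed channel [9], and the exact sum capacity of a Gaussian IC with many users can be uncomputable [10]. Neither fact concerns growth with $\mathsf{SNR}$ at a fixed number of users.

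We show that the loss is unbounded in general, and determine its order on the family of channels defined in Section II. Our main results are:

1. In Section III, Theorem 3 gives a sum-rate outer bound. It also shows that approaching the bound with one unknown codebook forces a single block of the corresponding input to have strong additive structure.
2. In Section IV, Theorems 4 and 5 are two entropy inequalities that limit such structure.
3. In Section V, Theorem 7 meets the outer bound to within a constant when all codebooks are known. Theorem 8 gives a scheme that needs no interfering codebook.
4. In Section VI, **Theorem 9** is the main result. On this family the loss is bounded exactly when the cross ratios (2) are algebraic. For almost all coefficients it is $\Theta\big((\log\mathsf{SNR})^{1-1/((K-1)(K-2))}\big)$. Withholding all interfering codebooks from all receivers then costs the same order as withholding one.

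Several ideas come from elsewhere. The benefit of coding jointly over different slots is related to the inseparability of parallel ICs [11]. Our constellations follow real interference alignment [12], [13] and the construction of Konyagin and Łaba [14]. The closest mathematical precedent is Conlon and Lim's bound $|A+\lambda A|\ge e^{c\sqrt{\log|A|}}|A|$ for finite $A\subset\mathbb R$ and transcendental $\lambda$ [15]. It counts exact sums, whereas we need entropies in noise. The proof of Theorem 4 adapts the entropy-decrement method of Gowers, Green, Manners and Tao [16]. Theorem 5 uses Hochman's idea that repeated convolution saturates scales [17].

## II. Channel Model

### A. Notation

- Logarithms are in base 2, and $\{x\}$ is the fractional part of $x$, taken componentwise.
- $Z$ denotes a fresh standard Gaussian vector. All signals have finite variance.
- $U^{\mathcal S}$ is the restriction of a vector $U$ to the coordinates in $\mathcal S$.
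- $L$ is a large integer, $q=2^L$, and $\mathsf{SNR}=q^2$.
- We fix $K\ge3$ and put $N=(K-1)(K-2)$ and
$$\alpha=\sqrt2,\qquad \rho=\alpha-1\approx0.414,\qquad \beta=1-1/\alpha\approx0.293,\qquad \bar\beta=1-\beta .$$
Thus $\rho\bar\beta=\beta$ and $\rho-\beta=\rho\beta$.
- Implied constants may depend on $K$ and on the parameters $m,g$ below. They never depend on $L$ or on the code length $n$.

### B. The IC with One Unknown Codebook

We use the model of [1]–[3]. All nodes know a time-sharing sequence $Q^n$. Given $Q^n$, the codebook indices $F_1,\dots,F_K$ are independent. Transmitter $j$ maps $F_j$ and its own independent uniform message to $X_j^n$, with $\mathbb E\|X_j^n\|^2\le n$. The average error probability must vanish as $n\to\infty$. We compare three quantities.

- $C_\Sigma$ is the classical sum capacity, where every receiver knows every index.
- $C_\Sigma^{(m)}$ is the sum capacity when receiver 2 lacks $F_1$ and nothing else is withheld. Here $m$ divides $n$. Given $Q^n$, and averaged over the message and $F_1$, the consecutive length-$m$ blocks of $X_1^n$ must be independent. The case $m=1$ is the obliviousness condition of [1]. The other codes are unrestricted.
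- $R_{\rm TIN}$ is the supremum of $\sum_iI(X_i;Y_i)$ over independent, finitely supported scalar inputs in $[-1,1]$. It is achievable with i.i.d. codebooks when each receiver knows only its own.

Clearly $R_{\rm TIN}\le C_\Sigma^{(m)}\le C_\Sigma$.

### C. The Gaussian Channels

The channel is $Y_i=\sum_jg_{ij}q^{n_{ij}}X_j+Z_i$, where $g\in[1,2]^{K\times K}$ is known to all nodes and

$$
(n_{ij})=\begin{pmatrix}
1+\alpha+\bar\beta&\alpha&1&\cdots&1\\
2&2+\alpha&2&\cdots&2\\
1&\alpha&2&\cdots&1\\
\vdots&\vdots&\vdots&\ddots&\vdots\\
1&\alpha&1&\cdots&2
\end{pmatrix}.\tag{1}
$$

That is, off the diagonal, $n_{ij}$ is $2$ in row 2, $\alpha$ in column 2, and $1$ elsewhere. For $i\ne j$ with $i,j\ne2$, define the *cross ratios*

$$\lambda_{ij}=\frac{g_{ij}\,g_{21}\,g_{32}}{g_{i2}\,g_{2j}\,g_{31}}\in[1/8,8].\tag{2}$$

Then $\lambda_{31}=1$. List the others as $\lambda=(\lambda_1,\dots,\lambda_{N-1})$, and set $\lambda_{i2}=\lambda_{2j}=1$.

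Put $V_j=g_{2j}qX_j$ for $j\ne2$ and $V_2=(g_{21}g_{32}/g_{31})q^\alpha X_2$. After rescaling, receiver $i$ observes $D_i+J_i+\sigma_iq^{\nu_i}Z_i$, where

$$J_i=\sum_{j\ne i}\lambda_{ij}V_j,\qquad D_1=\kappa_1q^{\alpha+\bar\beta}V_1,\qquad D_i=\kappa_iqV_i\quad(i\ge2).$$

Here $\kappa_i,\sigma_i\in[1/8,8]$, $\nu_2=-1$, and $\nu_i=0$ for $i\ne2$.

## III. Outer Bounds

We first record how entropy is distributed over signal levels. For $U\in\mathbb R^n$ with side information $T$, let

$$H_a(U|T)=I(U;U+q^aZ\mid T),\qquad H_{[a,b]}=H_a-H_b\quad(a\le b).$$

The I-MMSE identity [19] reads

$$H_a(U|T)=\int_{aL}^\infty\varphi_{U|T}(\ell)\,d\ell,\qquad \varphi_{U|T}(\ell)=4^{-\ell}\,\mathbb E\big\|U-\mathbb E[U\mid U+2^\ell Z,T]\big\|^2 .$$

Each coordinate contributes at most 1 to $\varphi$. We also use submodularity [18]: for independent vectors with $h(U_0)$ finite,

$$h(U_0+U_1+U_2)+h(U_0)\le h(U_0+U_1)+h(U_0+U_2).\tag{3}$$

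**Proposition 1.**

- (P1) $0\le H_{[a,b]}\le(b-a)nL$. Further conditioning cannot increase $\varphi$, and adding a conditionally independent vector cannot decrease it. Multiplying $U$ by $x\neq0$ shifts $\varphi$ by $\log|x|$.
- (P2) $H_a(U+U'|T)\le H_a(U|T)+H_a(U'|T)$ if $U,U'$ are independent given $T$.
- (P3) $H_a(U|T)=O(n)$ if $U$ is within mean-square error $O(nq^{2a})$ of a function of $T$.
- (P4) $H_{[a,b]}(U|T)\le H_{[a,b]}(U^{\mathcal S}|T)+(b-a)(n-|\mathcal S|)L$.
- (P5) If $V$ is independent of $(U,T)$, then
$$H_a(V^{\mathcal S}+U^{\mathcal S}|T)-H_a(V^{\mathcal S})\le H_a(V+U|T)-H_a(V).$$

*Proof.* (P1) and (P4) hold because more observations reduce the estimation error; for a sum, reveal the added vector. (P2) is (3) with $U_0=q^aZ$. (P3) is the Gaussian entropy bound. The right side of (P5) equals $I(U;V+U+q^aZ|T)$, so (P5) is data processing. ∎

For a vector $W$ with finite differential entropy and an independent copy $W'$, define the *cost* of $x\in\mathbb R$ as

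$$\mathsf c(x)=h(W-xW')-h(W)=I(W';W-xW')\ge0 .$$

The following rules are forms of the Ruzsa calculus [18].

**Proposition 2.** Let $W',(U_1,T_1),\dots,(U_k,T_k)$ be independent, with $U_1=W$ and $T_1$ constant. Let $\Lambda_1,\dots,\Lambda_k$ be linear forms in $W',U_1,\dots,U_k$ whose coefficient matrix on the $U_i$ has determinant $\pm1$. If $W-xW'$ is a linear combination of these forms, then

$$\mathsf c(x)\le\sum_ih(\Lambda_i|T_1,\dots,T_k)-\sum_ih(U_i|T_i).\tag{4}$$

Moreover,

$$
\begin{gathered}
\mathsf c(xy)\le\mathsf c(x)+\mathsf c(y),\qquad \mathsf c(x+y)\le\mathsf c(x)+\mathsf c(y)+2\mathsf c(1),\\
\mathsf c(-1)\le2\mathsf c(1),\qquad \mathsf c(1/2)\le\mathsf c(2)\le4\mathsf c(1).
\end{gathered}\tag{5}
$$

*Proof.* We have $\mathsf c(x)\le I(W';\Lambda|T)=h(\Lambda|T)-h(U|T)$, which gives (4).

Let $W_1,W_2$ be further copies of $W$. For the product, apply (4) to $W-xW_1$ and $W_1-yW'$. For the sum, apply it to $W-xW_1-yW_2$, $W_1-W'$ and $W_2-W'$, and bound the first entropy by (3). Next, (3) gives
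$$h(W+W')\le h(W+W'-W_1)\le h(W)+2\mathsf c(1).$$
Finally, scaling gives $\mathsf c(1/2)=\mathsf c(2)-\dim W$. ∎

The main result of this section is the following. Since $\beta$ is irrational, $\gamma:=\frac12\operatorname{dist}(\beta m,\mathbb Z)$ is positive. Put $r=\lceil\beta m\rceil$.

**Theorem 3.** For the channel (1), $C_\Sigma\le(K+\alpha)L+O(1)$. Moreover, for each $m$ there is $c_1>0$ with the following property. If $1\le\Delta\le c_1L$ and $C^{(m)}_\Sigma>(K+\alpha)L-\Delta$, then some random vector $V\in\mathbb R^m$ satisfies

$$H_{[\rho,1]}(V)\ge(r-1+\gamma)(1-\rho)L,\qquad H_{[0,\rho]}(V)\le(r-\gamma)\rho L,\tag{6}$$

and the costs of $W=V+Z$ satisfy

$$\delta:=\mathsf c(1)+\sum_k\mathsf c(\lambda_k)=O(\Delta).\tag{7}$$

*Proof.* Take a reliable sequence of codes, with $n$ large compared with $L$. By averaging, fix a value of $Q^n$ for which the total expected energy is at most $2Kn$ and the error probability is at most doubled. Write $F=(F_1,\dots,F_K)$ and $F'=(F_2,\dots,F_K)$. Let $F^{(i)}$ be the indices known at receiver $i$. For classical codes, read $F'=F$ in Step 1.

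*Step 1: the sum-rate bound.* For $\theta\ge\nu_i$,

$$
\begin{aligned}
nR_i&\overset{\rm a)}\le H_{\nu_i}(D_i+J_i|F^{(i)})-H_{\nu_i}(J_i|F^{(i)})+O(n)\\
&\overset{\rm b)}\le H_\theta(D_i|F)+(\theta-\nu_i)nL-H_{[\nu_i,\theta]}(J_i|F^{(i)})+O(n),
\end{aligned}\tag{8}
$$

where a) is Fano's inequality, and b) uses (P2) above level $\theta$ and (P1) below it. Define

$$
\begin{gathered}
b_j=H_{[0,1]}(V_j|F),\qquad w_i=H_{[0,1]}(J_i|F^{(i)}),\qquad u=H_{[1,\alpha]}(V_2|F),\\
a=H_{[-\bar\beta,0]}(V_1|F),\qquad z=H_{[-1,0]}(J_2|F')-a\ge0 .
\end{gathered}
$$

Use (8) with $\theta=\alpha$ at receiver 1 and $\theta=1$ elsewhere. By (P1) and (P3),

$$
\begin{aligned}
nR_1&\le\alpha nL+b_1-w_1+a-u+O(n),\\
nR_2&\le2nL+b_2-w_2+u-a-z+O(n),\\
nR_i&\le nL+b_i-w_i+O(n),\qquad i\ge3.
\end{aligned}\tag{9}
$$

By (P1), $w_i\ge b_j-O(n)$ whenever $i\ne j$. Pairing the indices by a cyclic shift and summing (9) proves the first claim.

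*Step 2: near equality.* Now let the sum rate exceed $(K+\alpha)L-\Delta$ with $F_1$ withheld. Write $\lesssim$ and $\approx$ for relations that hold up to an additive $O(n\Delta)$.

Every inequality just summed is tight to this accuracy. Each pair $i\ne j$ occurs in some cyclic shift, so $w_i\approx b_j$. As $K\ge3$, all the $w_i$ and $b_j$ are $\approx b:=b_1$. Also $z\approx0$, $nR_1\approx\alpha nL+a-u$, and $nR_3\approx nL$. Since $\varphi_{V_1|F}\le\varphi_{V_1}\le\varphi_{J_2|F'}$, we obtain

$$H_0(V_1)\approx H_0(J_2|F')\approx b,\qquad H_{-1}(V_1)\approx H_{-1}(J_2|F')\approx a+b,\qquad H_{[-1,-\bar\beta]}(V_1)\approx0.\tag{10}$$

Introduce the genie signal $T=V_2+qZ$. For $i\ne2$, (P3) gives $H_1(J_i|F,T)=O(n)$. Therefore

$$H_0(J_i|F,T)\lesssim b\quad(i\neq2),\qquad H_0(J_3|F',T)\lesssim b.\tag{11}$$

The second bound follows from the first, because removing $F_1$ adds
$$I(F_1;J_3+Z|F',T)\le I(F_1;V_1+Z)=H_0(V_1)-H_0(V_1|F)\approx0.$$

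*Step 3: the lower levels of $V_1$ are not too full.* At receiver 1, (8) with $\theta=\alpha-\beta>1$, together with (10), gives $nR_1\lesssim a+(\alpha-\beta)nL$. Hence $u\gtrsim\beta nL$.

At receiver 3, (8) with $\theta=\alpha$ gives $nL\lesssim H_\rho(V_3|F)+\alpha nL-b-u$. Thus $H_\rho(V_3|F)\gtrsim b-\rho\beta nL$, and

$$H_{[0,\rho]}(V_1)\le H_{[0,\rho]}(J_2|F')\le H_0(J_2|F')-H_\rho(V_3|F)\lesssim\rho\beta nL.\tag{12}$$

*Step 4: every set of blocks carries its share.* Giving $T$ to receiver 3 yields
$$nL\lesssim H_0(D_3+J_3|F,T)-H_0(J_3|F,T).$$
The subtracted term is at least $b$, while $H_1(D_3+J_3|F,T)\lesssim b$ by (P2). Hence $H_{[0,1]}(D_3+J_3|F,T)\gtrsim nL$. For any union $\mathcal S$ of blocks,

$$
\begin{aligned}
|\mathcal S|L&\overset{\rm a)}\lesssim H_{[0,1]}(D_3^{\mathcal S}+J_3^{\mathcal S}|F,T)\\
&\overset{\rm b)}\le H_{[0,1]}(D_3^{\mathcal S}|F)+H_0(J_3^{\mathcal S}|F,T)\\
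&\overset{\rm c)}\lesssim\bar\beta|\mathcal S|L+H_{[-1,-\bar\beta]}(J_2^{\mathcal S}|F')+H_0(J_3^{\mathcal S}|F',T).
\end{aligned}
$$

Here a) is (P4), b) is (P2) at level 0 and (P1) at level 1, and c) is (P1), since $V_3$ is a summand of $J_2$.

By (P5) and (10), $H_{-1}(J_2^{\mathcal S}|F')\lesssim H_{-1}(V_1^{\mathcal S})$. By (P1), $H_{-\bar\beta}(J_2^{\mathcal S}|F')\ge H_{-\bar\beta}(V_1^{\mathcal S})$. So the middle term in c) is
$$\lesssim H_{[-1,-\bar\beta]}(V_1^{\mathcal S})\le H_{[-1,-\bar\beta]}(V_1)\approx0,$$
where we used the independence of the blocks. By (P5), (10) and (11), the last term in c) is $\lesssim H_0(V_1^{\mathcal S})$. Therefore, uniformly in $\mathcal S$,

$$H_{[0,1]}(V_1^{\mathcal S})\gtrsim\beta|\mathcal S|L.\tag{13}$$

*Step 5: the cross ratios have small cost.* Let $W,W'$ have the unconditional law of $V_1+Z\in\mathbb R^n$, so that $h(W)\approx b$. Let $(W_j,T_j)$ be a copy of $(V_j+Z,F_j)$ for $j\ne2$, and of $(V_2+Z,(F_2,T))$ for $j=2$. Take all these copies independent.

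Then $h(W_j|T_j)\gtrsim b$ for every $j$. For $j=2$ this uses $H_0(V_2|F,T)\ge H_0(V_2|F)-H_1(V_2|F)=b_2$. By (10), (11) and (P1),

$$h(W+W_j|T_j)\lesssim b\quad(j\ge2),\qquad h(W_2+\lambda_{ij}W_j|T_2,T_j)\lesssim b\quad(i\ne j,\ i,j\ne2).$$

Apply (4) to $W+W_3$ and $W_3+W'$ to get $\mathsf c(1)\lesssim0$. Then $\mathsf c(-1)\lesssim0$ by (5), so the first displayed bound also holds for $j=1$. Now apply (4) to the three forms in

$$W+\lambda_{ij}W'=(W+W_2)-(W_2+\lambda_{ij}W_j)+\lambda_{ij}(W_j+W').$$

This gives $\mathsf c(-\lambda_{ij})\lesssim0$, and hence $\mathsf c(\lambda_{ij})\lesssim0$.

*Step 6: choice of one block.* Both $H_a(V_1)$ and the costs add over the independent blocks $V$ of $V_1$. By (12), the average of $H_{[0,\rho]}(V)$ over blocks is at most $\rho\beta mL+O(\Delta)$. By (13), applied to the blocks where it is positive, the quantity $[\beta mL-H_{[0,1]}(V)]^+$ has average $O(\Delta)$. By Step 5, so does $\delta$.

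If $c_1$ is small, Markov's inequality shows that a fixed positive fraction of the blocks have $H_{[0,\rho]}(V)\le(\beta m+\gamma)\rho L$. By Markov's inequality again, one of these also satisfies (7) and $H_{[0,1]}(V)\ge\beta mL-O(\Delta)$. Since $\rho<1-\rho$, for small $c_1$ this block has
$$H_{[\rho,1]}(V)\ge(\beta m-\gamma)(1-\rho)L.$$
The definitions of $r$ and $\gamma$ give (6). ∎

## IV. Dilates of an Input: Main Tools

We show that every polynomial in $\lambda$ has small cost, while (6) forces some contraction to have large cost.

Let $\mathcal P_d$ be the set of polynomials in $N-1$ variables with degree less than $d$ in each variable and integer coefficients in $[0,2^d)$. It has $2^{d^N}$ elements.

**Theorem 4.** Let $W$ have finite variance and finite differential entropy, and let $\delta=\mathsf c(1)+\sum_k\mathsf c(\lambda_k)$. For all $d\geq1$ and $P,P'\in\mathcal P_d$,
$$\mathsf c\big(P(\lambda)-P'(\lambda)\big)=O(d\delta),$$
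with a constant depending only on $N$.

*Proof.* Let $\mu$ be uniform on the list $1,2,\lambda_1,\dots,\lambda_{N-1}$. By (5), $\mathsf c(-\mu)=O(\delta)$. Also $\delta>0$, by the entropy power inequality. Let $t$ be a sufficiently large constant multiple of $d$.

*Step 1: choosing side information.* Let $T$ be any random vector with $I(W;T)<\infty$. Let $(W_i,T_i)$ be independent copies of $(W,T)$, and let a subscript $T$ denote conditioning on all the $T_i$.

A *sum* is a finite expression $S=W_0+\sum_{i\ge1}x_iW_i$ with nonzero real coefficients. Write $\mathsf D_\mu S=S+\mu S'$, where $S'$ is formed from fresh copies. Define

$$\mathsf g(S)=h_T(S)-h_T(W_0)\ge0,\qquad \Phi(T)=\mathbb E_\mu\,\mathsf g(\mathsf D_\mu W_0)+\frac1tI(W;T).$$

Constant $T$ gives $\Phi=O(\delta)$. Fix $T$ with $\Phi(T)$ within $2^{-t}\delta$ of the infimum. Then $\Phi(T)=O(\delta)$ and $I(W;T)=O(t\delta)$.

*Step 2: growth is slow.* Add a fresh term to a sum, $S^+=S+xW_*$, and put

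$$
\begin{aligned}
\iota&=h_T(S^+)-h_T(S)=I_T(W_*;S^+),\\
\iota_\mu&=h_T(\mathsf D_\mu S^+)-h_T(\mathsf D_\mu S)=I_T(\mathsf D_\mu W_*;\mathsf D_\mu S^+).
\end{aligned}
$$

Give $W_*$ the new side information $T^+$, consisting of $S^+$ and the $T_i$ of all its terms. Compared with $T$, this lowers the conditional entropy of $W_*$ by exactly $\iota$. Two independent copies of $T^+$ determine $\mathsf D_\mu S^+$, so they lower the conditional entropy of $\mathsf D_\mu W_*$ by at least $\iota_\mu$. Hence

$$\Phi(T^+)\le\Phi(T)-\mathbb E_\mu\iota_\mu+(1+1/t)\iota .$$

By the choice of $T$, it follows that $\mathbb E_\mu\iota_\mu\le(1+1/t)\iota+2^{-t}\delta$. Building a sum $S$ with at most $2^t$ terms one term at a time, and adding these inequalities, gives

$$\mathbb E_\mu\,\mathsf g(\mathsf D_\mu S)\le(1+1/t)\,\mathsf g(S)+O(\delta).$$

For independent draws $\mu_1,\dots,\mu_t$, the sum $S_t=\mathsf D_{\mu_t}\cdots\mathsf D_{\mu_1}W_0$ therefore has $\mathbb E\,\mathsf g(S_t)=O(t\delta)$. With probability at least $1/2$, every entry of the list is drawn more than $Nd$ times. Fix such an outcome with $\mathsf g(S_t)=O(d\delta)$.

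*Step 3: polynomials.* Consider the $d^N$ formal monomials $\omega=2^{i_0}\lambda_1^{i_1}\cdots\lambda_{N-1}^{i_{N-1}}$ with all exponents in $[0,d)$. Each is the coefficient of at least $2^{Nd+1}\ge2d^N$ terms of $S_t$.

Put $S_0=W_0+\sum_\omega\omega W_\omega$. The total of up to $d^N$ independent copies of $S_0$ can be formed from terms of $S_t$, so its $\mathsf g$ is at most $\mathsf g(S_t)$.

Build $S_0$ one term at a time, and let $W'$ be a fresh copy. By data processing, the term $\omega W_\omega$ raises $h_T$ by at least $I_T(W';S_0+\omega W')$. Therefore
$$\sum_\omega I_T(W';S_0+\omega W')\le\mathsf g(S_0)\le\mathsf g(S_t).$$

For nonzero $P\in\mathcal P_d$, binary expansion writes $P(\lambda)=\sum_{\omega\in\Omega}\omega$ for a set $\Omega$ of monomials. Take independent copies $S_\omega$ of $S_0$, and let $\bar S=\sum_{\omega\in\Omega}S_\omega$. The observations $S_\omega+\omega W'$ add up to $\bar S+P(\lambda)W'$. They are independent given $W'$ and the side information. Consequently

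$$I_T\big(W';\bar S+P(\lambda)W'\big)\le\sum_{\omega\in\Omega}I_T(W';S_\omega+\omega W')\le\mathsf g(S_t).$$

It follows that
$$h_T(W_0+P(\lambda)W')\le h_T(\bar S+P(\lambda)W')\le h(W)+2\mathsf g(S_t).$$
Removing the conditioning adds at most $2I(W;T)$. Thus $\mathsf c(-P(\lambda))=O(d\delta)$, and (5) completes the proof. ∎

**Theorem 5.** Fix $m$ and $\gamma>0$, and let $L$ be large. Suppose that $V\in\mathbb R^m$ satisfies (6) for an integer $r$. Let $x_0,\dots,x_{2L}$ be real numbers with $-\log|x_s|\in[s,s+1)$. Then the costs of $W=V+Z$ satisfy $\max_s\mathsf c(x_s)=\Omega(L)$, with a constant depending only on $m$ and $\gamma$.

*Proof.* By (6) we have $1\le r\le m$, and the set
$$\mathcal A=\{\ell\in[\rho L,L]:\varphi_V(\ell)\ge r-1+\gamma/2\}$$
has measure at least $\gamma(1-\rho)L/(2m)$. Let $S$ be the sum of $k=16^M$ independent copies of $V$, where the integer $M$ is chosen below.

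*Step 1: convolution fills $r$ dimensions.* We claim that, for a constant $C_0$ depending only on $m$ and $\gamma$,

$$\int_{\ell+M}^{\ell+2M}\varphi_S\ge rM-C_0\qquad(\ell\in\mathcal A).\tag{14}$$

Rescale so that $\ell=0$, and let $T=V+Z$. The matrix $\mathbb E\operatorname{Cov}(V|T)$ has eigenvalues in $[0,1]$ and trace at least $r-1+\gamma/2$. So $r$ of its eigenvalues are at least $\eta=\gamma/(2m)$. Let $\Pi$ project onto the corresponding eigenvectors.

Let $V^\circ$ be a copy of $V$ that is conditionally independent of $V$ given $T$. Both $T-V$ and $T-V^\circ$ are standard Gaussian. For $\xi$ in the range of $\Pi$, the variable $\xi\cdot(V-V^\circ)$ thus has second moment at least $2\eta|\xi|^2$ and fourth moment at most $48|\xi|^4$. Hence, for $|\xi|^2\le\eta/4$,

$$\psi(\xi):=\mathbb E\big|\mathbb E[e^{i\xi\cdot V}|T]\big|^2=\mathbb E\cos\big(\xi\cdot(V-V^\circ)\big)\le1-\eta|\xi|^2/2 .$$

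Also $0\le\psi\le1$ everywhere.

Let $T^k$ be the observations of the $k$ summands, and let $p$ be the conditional density of $\Pi(S+2^MZ)$ given $T^k$. Plancherel's theorem, with the integral split at $|\xi|^2=\eta/4$, gives

$$\mathbb E\int p^2=(2\pi)^{-r}\int_{\mathbb R^r}\psi(\xi)^ke^{-4^M|\xi|^2}\,d\xi=O(4^{-rM}),$$

uniformly in $M$. Since $h(p)\ge-\log\int p^2$, Jensen's inequality yields $I(S;S+2^MZ|T^k)\ge rM-O(1)$. The Gaussian bound gives $I(S;S+4^MZ|T^k)\le m/2$. Subtracting, and using $\varphi_S\ge\varphi_{S|T^k}$, proves (14).

*Step 2: moving the filled levels down.* By (3),

$$k\,\mathsf c(x)\ge h(W-xS)-h(W)=\int_0^\infty(\varphi_{V-xS}-\varphi_V).$$

By (P1), the integrand at level $v$ is nonnegative and is at least $\varphi_S(v-\log|x|)-\varphi_V(v)$.

Let $I_j=[jM,(j+1)M]$ for $0\le j<\lfloor\rho L/M\rfloor$. Choose $\Omega(L)$ points $\ell\in\mathcal A$ with distinct integer parts. To each pair $(\ell,j)$ assign $s=\lfloor\ell\rfloor+M-jM\in[0,2L]$.

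Shifting $I_j$ by $-\log|x_s|$ gives the interval in (14), up to a displacement less than 1. So $I_j$ contributes at least $rM-C_0-m-\int_{I_j}\varphi_V$ to $k\,\mathsf c(x_s)$. Distinct pairs $(\ell,j)$ give distinct pairs $(s,j)$. Summing and using (6),

$$k\sum_s\mathsf c(x_s)\ge\Omega(L)\Big((rM-C_0-m)\lfloor\rho L/M\rfloor-(r-\gamma)\rho L\Big).$$

Fix $M\ge4(C_0+m)/\gamma$. For large $L$ the bracket is at least $\gamma\rho L/2$. Since $k$ is now a constant and there are $2L+1$ values of $s$, the claim follows. ∎

## V. Achievable Rates

Both schemes use the following minimum-distance bound.

**Proposition 6.** Let $Y=y+\Xi\in\mathbb R^n$, where $y$ is a function of finitely valued transmitted symbols and $\mathbb E\|\Xi\|^2=O(n\tau^2)$. Let $\Gamma$ be another function of the symbols. Suppose that any two symbol realizations with the same $\Gamma$ and different desired symbols $\mathsf M$ give points $y$ at sup-distance at least $\tau$. Then
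$$I(\mathsf M;Y)\ge H(\mathsf M)-H(\Gamma)-O(n).$$

*Proof.* The pair $(\Gamma,\lfloor y/\tau\rfloor)$ determines $\mathsf M$. The integer vector $\lfloor y/\tau\rfloor-\lfloor Y/\tau\rfloor$ has mean square $O(n)$, and hence entropy $O(n)$. ∎

### A. Achievable Scheme I: All Codebooks Known

**Theorem 7.** For the channel (1) and every $g\in[1,2]^{K\times K}$, $C_\Sigma\ge(K+\alpha)L-O(1)$.

*Proof.* Use super-symbols of $n=L$ slots, of which $n_1=\lfloor\beta n\rfloor$ are *on* and $n_0=n-n_1$ are *off*. Then $n_1\bar\beta\le n_0\beta$ and $n_0\le3n_1$. Fix a small constant $\varepsilon>0$. A symbol of *size* $s$ is a vector with independent entries uniform on the integers in $[0,\varepsilon^4q^s)$.

For a symbol $A\in\mathbb Z^{n_1}$ of size $\bar\beta$, let $f(A)=\varepsilon q^\beta\{\Theta A\}\in\mathbb R^{n_0}$. If $\Theta$ is uniform on $[0,1]^{n_0\times n_1}$, then $\Theta v$ is uniform modulo 1 for each nonzero integer vector $v$. A union bound over differences shows that the probability that some two symbols have images at sup-distance less than 1 is at most
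$$(3\varepsilon^4q^{\bar\beta})^{n_1}\big(2/(\varepsilon q^\beta)\big)^{n_0}<1.$$
Fix $\Theta$ for which this does not occur.

Since $n_1\beta\le n_0(\rho-\beta)$, there is also an injection $f'$ from symbols of size $\beta$ in $\mathbb Z^{n_1}$ to integer vectors in $[0,\varepsilon q^{\rho-\beta})^{n_0}$.

The inputs are as follows.

| Input | On slots | Off slots |
|---|---|---|
| $V_1$ | $B_1+q^{-\bar\beta}A_1+q^{\beta-\alpha}P_1$ | $q^{-\bar\beta}A_1'+q^{-1}f(A_1)+q^{-\alpha-\bar\beta}P_1'$ |
| $V_2$ | $q^{\alpha-\beta}U+B_2+q^{-2}P_2$ | $q^{\alpha-\beta}U'+qf'(U)+q^{-1}P_2'+q^{-2}P_2''$ |
| $V_i,\ i\ge3$ | $B_i+q^{-\bar\beta}A_i$ | $q^{-\bar\beta}A_i'+q^{-1}f(A_i)$ |

The symbols are independent and have these sizes.

| Symbols | $B_j,P_2'$ | $A_j,A_j'$ | $U,U',P_2,P_2''$ | $P_1$ | $P_1'$ |
|---|---|---|---|---|---|
| Size | $1$ | $\bar\beta$ | $\beta$ | $\rho-\beta$ | $\alpha-\beta$ |

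For small $\varepsilon$, every entry of every $X_j$ lies in $[-1,1]$.

Each receiver resolves symbols in the order below. A number $s$ in parentheses means that distinct values of the item arrive at sup-distance at least $q^s/8$. The sums are over $j\ne2$.

- **Receiver 1.** On: $B_1\,(\alpha+\bar\beta)$, $A_1\,(\alpha)$, $U\,(\alpha-\beta)$, $P_1\,(1)$. Then off: $A_1'\,(\alpha)$, $U'\,(\alpha-\beta)$, $P_1'\,(0)$.
- **Receiver 2.** On: $U\,(1+\alpha-\beta)$, $B_2\,(1)$, $\sum B_j\,(0)$, $\sum A_j\,(-\bar\beta)$, $P_2\,(-1)$. Then off: $U'\,(1+\alpha-\beta)$, $P_2'\,(0)$, $\sum A_j'\,(-\bar\beta)$, $P_2''\,(-1)$.
- **Receiver $i\ge3$.** Off: $U'\,(\alpha-\beta)$, $f'(U)\,(1)$, $A_i'\,(\beta)$, $f(A_i)\,(0)$. Then on: $B_i\,(1)$.

At receiver 2 we have
$$\sum f(A_j)=\varepsilon q^\beta\Big(\big\{\Theta\textstyle\sum A_j\big\}+\Gamma\Big)$$
for an integer carry vector $\Gamma$ with $H(\Gamma)\le n\log K$. So this term is determined by $\sum A_j$ and $\Gamma$. At the other receivers take $\Gamma$ constant.

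At each item marked $(s)$, every other received term in the same slots is either determined by $\Gamma$ and the earlier items, or has amplitude $O(\varepsilon q^s)$. Consider the first item on which two realizations differ. For small $\varepsilon$, it shows that Proposition 6 applies with $\tau=q^{\nu_i}/16$.

Coding over super-symbols therefore achieves, up to $O(1)$,
$$R_1=(\alpha+\bar\beta-\beta)L,\qquad R_2=(1+2\beta)L,\qquad R_i=L\quad(i\ge3).$$
These rates add up to $(K+\alpha)L$. ∎

*Remark.* Receiver 2 uses $\Theta$ to predict interference in the off slots from what it decoded in the on slots. This is knowledge of the interfering codes over a length that grows with $L$.

### B. Achievable Scheme II: No Interfering Codebook Known

**Theorem 8.** Let $1\le E=o(L)$. Suppose that a set $G\subset[-q,q]$ has at least $2^{-E}q^\beta$ points and minimum distance at least $q^{1/2}$, and that

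$$\Big|\sum_{j\ne i}\lambda_{ij}(G-G)\Big|\le2^Eq^\beta\quad\text{for every }i.$$

Then the channel (1) has $R_{\rm TIN}\ge(K+\alpha)L-O(E)$.

*Proof.* Let $E'=2E+C$ for a large constant $C$. A layer of type $(t,s)$ is $q^t\{k\theta\}$, where the symbol $k$ is uniform on the integers in $[0,2^{-E'}q^s)$. Use

$$V_1=B_1+A_1+P_1,\qquad V_2=U+B_2+P_2,\qquad V_i=B_i+A_i\quad(i\ge3),$$

with independent symbols. The $B_j$ are uniform on $G$. The layers $A_j,U,P_1,P_2$ have types $(0,\bar\beta)$, $(\alpha,\beta)$, $(-1,\alpha-2\beta)$, $(0,1)$, respectively.

All the $A_j$ share one parameter $\theta$. The four parameters are drawn independently and uniformly from $[0,1]$, and then fixed. Scaling all inputs by a common constant enforces $|X_j|\le1$ and changes the effective noise only by a constant factor.

At receiver $i$, count layers of amplitude $O(q^{\nu_i})$ as noise. Treat the interfering $B_j$ as one layer, and likewise the $A_j$ at receiver 2. Resolve the layers in the following order.

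| Receiver | Layer | Amplitude exponent above the noise | Total size of this and all unresolved layers |
|---|---|---|---|
| 1 | $B_1$ | – | – |
| | $A_1$ | $\alpha+\bar\beta$ | $\bar\beta+\beta+(\alpha-2\beta)+\beta$ |
| | $U$ | $\alpha$ | $\beta+(\alpha-2\beta)+\beta$ |
| | $P_1$ | $\alpha-\beta$ | $(\alpha-2\beta)+\beta$ |
| 2 | $U$ | $2+\alpha$ | $\beta+\beta+1+\beta+\bar\beta$ |
| | $B_2$ | – | – |
| | $P_2$ | $2$ | $1+\beta+\bar\beta$ |
| $i\ge3$ | $B_i$ | – | – |
| | $U$ | $\alpha$ | $\beta+\bar\beta+\beta$ |
| | $A_i$ | $1$ | $\bar\beta+\beta$ |

In the rows for $B_i$, the received minimum distance of $G$ exceeds the amplitude of all unresolved layers by an unbounded factor. For $i\ge3$ this uses $\alpha<3/2$.

In each other row, let $v$ be the entry in the third column. The last column is at most $v$. Differences of values of a layer, or of a sum of at most $K$ layers with the same $\theta$, have the form $q^t(\{k\theta\}+j)$ with integers $|j|\le K$ and $|k|=O(2^{-E'}q^s)$. So there are $O(2^{2E-E'}q^v)$ patterns of differences in which the current symbol differs.

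Fix one pattern and all the other parameters. Since $\{k\theta\}$ is uniform for $k\ne0$, the total received difference has modulus below $q^{\nu_i}$ with probability $O(q^{-v})$. For large $C$, a union bound gives parameters for which this never happens.

Proposition 6 with $n=1$ and $\tau=q^{\nu_i}$ now gives the rates of Scheme I, each reduced by $O(E)$. ∎

## VI. High SNR Performance

Call $\lambda\in\mathbb R^{N-1}$ *Diophantine* if there is a constant $C$ such that every nonzero integer polynomial $P$ satisfies

$$\ln|P(\lambda)|\ge-C\,(\deg P+\ln\operatorname{ht}P)^N,\tag{15}$$

where $\operatorname{ht}P$ is the largest modulus of a coefficient. Mikhailov [20] proved that Lebesgue-almost every point of $\mathbb R^{N-1}$ has this property. Each $\lambda_k$ is proportional to a coefficient $g_{ij}$ that occurs in no other $\lambda_{k'}$. By Fubini's theorem, $\lambda$ is therefore Diophantine for almost every $g$.

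**Theorem 9.** Fix $K\ge3$, $m\ge1$ and $g\in[1,2]^{K\times K}$, and let $L\to\infty$ in the channel (1). Then $C_\Sigma=(K+\sqrt2)L+O(1)$, and the following hold.

**(a)** If all the cross ratios (2) are algebraic, then $C_\Sigma-C_\Sigma^{(m)}\le C_\Sigma-R_{\rm TIN}=O(1)$.

**(b)** If some cross ratio is transcendental, then $C_\Sigma-C_\Sigma^{(m)}\to\infty$.

**(c)** If $\lambda$ is Diophantine, in particular for almost every $g$, then both $C_\Sigma-C_\Sigma^{(m)}$ and $C_\Sigma-R_{\rm TIN}$ are

$$\Theta\Big(L^{\,1-\frac1{(K-1)(K-2)}}\Big).$$

*Proof.* Theorems 3 and 7 give the value of $C_\Sigma$.

*Upper bound in (a).* Let $\omega_1,\dots,\omega_k$ be a basis of $\mathbb Q(\lambda)$ over $\mathbb Q$. For a small constant $c$, let $G$ consist of the numbers $c\,q^{1-\beta/k}\sum_lz_l\omega_l$ with integers $0\le z_l<q^{\beta/k}$.

Multiplication by each $\lambda_{ij}$ is a fixed rational matrix in this basis, so the sumsets in Theorem 8 have $O(q^\beta)$ elements. A nonzero integer combination of the $\omega_l$ has field norm bounded away from zero. If its coefficients have modulus below $q^{\beta/k}$, its conjugates are $O(q^{\beta/k})$. Hence $G$ has minimum distance $\Omega(q^{1-\beta})$, which exceeds $q^{1/2}$. Theorem 8 applies with $E=O(1)$.

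*Upper bound in (c).* By (15), there is a constant $C_1$ such that distinct members of $\mathcal P_d$ have values at $\lambda$ at least $2^{-C_1d^N}$ apart. All these values lie in $[0,2^{C_2d}]$ for a constant $C_2$.

Fix an integer $k$ with $\beta(1+C_1/k)<1/2$, and let $d=\lfloor(\beta L/k)^{1/N}\rfloor$. Draw $\zeta_1,\dots,\zeta_k$ independently and uniformly from $[0,q2^{-C_2d}/k]$, and put
$$G=\Big\{\sum_{l=1}^k\zeta_lP_l(\lambda):P_l\in\mathcal P_d\Big\}.$$

There are at most $q^{\beta+o(1)}$ nonzero differences of tuples $(P_l)$. Each gives a number of modulus below $q^{1/2}$ with probability at most $q^{-1/2+C_1\beta/k+o(1)}$. So for some choice of the $\zeta_l$, the set $G$ has $2^{kd^N}$ points and minimum distance at least $q^{1/2}$.

The sumsets in Theorem 8 involve polynomials of degree at most $d$ in each variable, with coefficients of modulus below $K2^d$. They have at most $(2K2^d)^{k(d+1)^{N-1}}$ elements. Theorem 8 therefore applies with $E=O(d^{N-1})=O(L^{1-1/N})$.

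*Lower bounds.* Put $\Delta=\max\big(1,(K+\alpha)L-C_\Sigma^{(m)}+1\big)$, so that the loss is $\Delta+O(1)$. If $\Delta>c_1L$, there is nothing to prove. Otherwise take $V$ from Theorem 3. We construct numbers $x_s$ of small cost and apply Theorem 5.

*Lower bound in (b).* Use only the $2^{d^2}$ members of $\mathcal P_d$ that involve one fixed transcendental coordinate. Their values are distinct and lie in $[0,2^{C_2d}]$. For large $d$, two of them have a difference $p\ne0$ with $\sigma:=-\log|p|\ge d^2/2$. Theorem 4 gives $\mathsf c(p)=O(d\Delta)$.

Each $x_s$ can be taken to be a product of $\lfloor s/\sigma\rfloor$ factors $p$ and at most $\sigma+1$ factors $1/2$. By (5) and Theorem 5,
$$L=O\big(\Delta(L/d+\sigma)\big),$$
with a constant independent of $d$. Letting $L\to\infty$ with $d$ fixed gives $\liminf\Delta=\Omega(d)$. Since $d$ is arbitrary, $\Delta\to\infty$.

*Lower bound in (c).* Let $d_j=2^jd_0$ for a large constant $d_0$. The pigeonhole principle on $\mathcal P_{d_j}$, together with (15) and Theorem 4, gives numbers $p_j$ such that

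$$\tfrac12d_j^N\le\sigma_j:=-\log|p_j|\le C_1d_j^N,\qquad \mathsf c(p_j)=O(d_j\Delta).$$

Stop at the first index $j_*$ with $d_{j_*}^N\ge L$. The ratios $\sigma_{j+1}/\sigma_j$ and $2L/\sigma_{j_*}$ are bounded. Greedy subtraction, from $j_*$ downward, thus writes each $s\in[0,2L]$ as $\sum_jk_j\sigma_j+s'$, with nonnegative integers $k_j=O(1)$ and $0\le s'<\sigma_0$.

Put $x_s=2^{-\lceil s'\rceil}\prod_jp_j^{k_j}$. Then $-\log|x_s|\in[s,s+1)$, and (5) gives
$$\mathsf c(x_s)=O\Big(\Delta\sum_{j\le j_*}d_j\Big)=O(\Delta L^{1/N}).$$
Theorem 5 yields $\Delta=\Omega(L^{1-1/N})$. ∎

Ahlswede's formula [8] expresses the sum capacity of an IC as the limit, as $m\to\infty$, of $\sup\frac1m\sum_iI(X_i^m;Y_i^m)$ over independent inputs.

**Corollary 10.** For the channel (1), almost every $g$ and every fixed $m$, the $m$-letter term of this formula is $\Theta(L^{1-1/N})$ below $C_\Sigma$. This remains true if time sharing and power control are allowed.

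*Proof.* The term is at least $R_{\rm TIN}$. It is achieved by blockwise independent codebooks with decoders that use only their own codebook, so it is at most $C_\Sigma^{(m)}$. ∎

## VII. Conclusion

With three or more users, one receiver's ignorance of one codebook can cost an unbounded number of bits. On the channels (1), a near-optimal code must spread a fractional amount of entropy evenly over time while keeping the interference aligned. A known code can do this by filling some slots and relating them linearly to the others. An unknown code must do it within single blocks, and for transcendental cross ratios this cannot be done at bounded cost.

The exponents (1) were designed for this purpose, and "almost every" refers to the coefficients $g_{ij}$, not to the exponents. The results are asymptotic, and the constants were not optimized. We do not determine which other exponent matrices have an unbounded loss.
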